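# Estimating the LATE When Its Testable Implications Fail: A Sharp Condition for Root-n Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao (2020) extends the Imbens–Angrist assumptions so that no data can reject them, and gives a $\sqrt n$-normal estimator of the resulting local average treatment effect (LATE). That theorem needs smooth densities, known tail signs and a margin condition. I replace all three by one weaker condition and show that it is sharp. Suppose the testable inequalities fail on disjoint outcome intervals with probabilities $m_1,m_2,\dots$, weighted by $1+Y^2$. If $\sum_j\sqrt{m_j\log(1/m_j)}<\infty$, an estimator that uses no knowledge of the intervals is $\sqrt n$-consistent and asymptotically normal after studentization. The inequalities may bind with positive probability, and the estimator is efficient when they do not. For every nonincreasing sequence that makes the series diverge, no estimator is $\sqrt n$-consistent throughout the corresponding model, even pointwise and even with infinitely differentiable densities. I also obtain minimax rates, including logarithmic factors.

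*JEL—* C13, C14, C26

## 1 Introduction

Instrumental variable estimates are usually interpreted through the assumptions of Imbens and Angrist (1994). These assumptions require two differences of observable densities to be nonnegative, and the data can reject this requirement (Kitagawa, 2015). Liao (2020) proposes a non-refutable extension that admits the smallest possible mass of defiers. Under it, the LATE is a known function of the positive parts of the two density differences.

To estimate this function, one has to learn where the differences are negative. Theorem 2 of Liao (2020) does so with trimmed kernel estimators and obtains a normal limit. It assumes twice differentiable densities, more than two moments, known signs in the tails, and a margin condition that excludes flat crossings of zero. Liao points to the need for known tail signs as a limitation. More broadly, an extension designed to accommodate every distribution comes with inference for only some of them. This paper determines how far $\sqrt n$ inference can be extended, in three steps.

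First, I prove the normal limit under a finite second moment and a summability condition on the intervals where the inequalities fail (Theorem 1). The outcome can be continuous, discrete or mixed. Liao's assumptions force the number of such intervals to be finite. My condition allows any finite number, or infinitely many, and the researcher need not know which case holds. There is no bandwidth or trimming sequence to choose.

Second, I show that the summability condition cannot be weakened (Theorem 2). In the model that bounds the weighted probability of the $j$-th interval by $m_j$, a $\sqrt n$-consistent estimator exists if and only if $\sum_j\sqrt{m_j\log(1/m_j)}<\infty$. Adding infinite smoothness and known tail signs does not move this boundary.

Third, I find the minimax rate on both sides of the boundary whenever $m_j\le j^{-1-\eta}$ for some $\eta>0$ and all large $j$ (Theorem 3). One estimator attains all of these rates.

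**Related Literature** Dahl, Huber and Mellace (2023) reach a formula of the same type under local monotonicity. Anderson, Linton and Whang (2012) study kernel estimation of the closely related overlap of two densities. Positive parts also arise in inference on optimal treatment rules. There, Luedtke and van der Laan (2016) and Whitehouse et al. (2026) obtain normal limits in the presence of ties, controlling the bias through margin conditions and rates for a regression estimator. My sequential weighting follows Luedtke and van der Laan.

The closest margin-free result is that of Luedtke and Chambaz (2017), who show that empirical risk minimization over a given Donsker class has regret $o_p(n^{-1/2})$. This suits the case of a known bound on the number of intervals. What is new here is the exact condition, its necessity, and its attainment without specifying a class.

Several tools are borrowed. Optimizing over unions of intervals is the excess mass idea of Müller and Sawitzki (1991). Additive square-root penalties appear in Scott and Nowak (2006), and calibration by Lévy's modulus appears in Dümbgen and Spokoiny (2001). The exchangeability argument in Appendix B.3 follows Haussler, Littlestone and Warmuth (1994). The lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999), Juditsky and Nemirovski (2002), and Cai and Low (2011). The condition itself resembles the Borisov–Durst condition $\sum_j\sqrt{m_j}<\infty$ for unions of known cells to form a Donsker class (see Dudley, 1999).

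Section 2 introduces the parameter and the condition. Section 3 covers estimation and inference, and Section 4 gives the lower bounds. Proofs are in the Appendices.

#### Notations

I write $x^+$ and $x^-$ for positive and negative parts, and $\triangle$ for symmetric difference. The letters $c,C$ denote positive constants that may change between lines. On $[0,1]$, let
$$\omega(t)=\sqrt{t\log(e/t)},\qquad \omega(0)=0.$$
This function is increasing, concave and subadditive. The ratio $\omega(t)/\sqrt t$ is decreasing and at least one.

## 2 Treatment Effects under the Minimal Defiers Extension

### 2.1 The Identified LATE

Let $F$ be the distribution of a real outcome $Y$, a binary treatment $D$ and a binary instrument $Z$. Let $p(y,d)$ and $q(y,d)$ be the densities of $\Pr(Y\in\cdot\,,D=d\mid Z=1)$ and $\Pr(Y\in\cdot\,,D=d\mid Z=0)$ with respect to a dominating measure $\mu_F$. Put $f(y,d)=(2d-1)[p(y,d)-q(y,d)]$. The Imbens–Angrist assumptions imply $f\ge0$. Under the minimal defiers extension, Liao (2020, Proposition 3.3) identifies the LATE as
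$$\theta(F)=\theta_1-\theta_0,\qquad \theta_d=\frac{\int y f^+(y,d)\,d\mu_F}{\int f^+(y,d)\,d\mu_F},\tag{2.1}$$
provided the denominators are positive. All results below concern this functional.

It helps to write (2.1) without densities. Let $X=(Y,D)$, $\pi=\Pr(Z=1)$, $1_d(X)=1(D=d)$, and
$$g(X)=E[(2D-1)(Z-\pi)\mid X].$$
For each Borel $B\subset\mathbb R$ we have $E[g1_d1(Y\in B)]=\pi(1-\pi)\int_Bf(y,d)\,d\mu_F$. Hence
$$\theta_d=E[Yg^+1_d]/\kappa_d,\qquad \kappa_d=E[g^+1_d].$$

**Assumption 2.1.** $EY^2<\infty$ and $\kappa_0,\kappa_1>0$.

### 2.2 Violation Sets

**Definition 2.1.** A Borel set $V\subset\mathbb R\times\{0,1\}$ is a *violation set* if, almost surely, $g\le0$ on $V$ and $g\ge0$ off $V$. There are *no ties* if $\Pr(g(X)=0)=0$. A *segment* is a set $J\times\{d\}$, where the interval $J$ may be empty, a point, or unbounded. A *family* is a finite or infinite sequence of disjoint segments.

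Let $w(X)=\sqrt{1+Y^2}$, $M=Ew^2$ and $\rho(B)=E[w^21(X\in B)]/M$. For bounded $Y$, $\rho(B)$ is within constant factors of $\Pr(X\in B)$. The *cost* of a family $\mathcal J=(J_1,J_2,\dots)$ is
$$\|\mathcal J\|=\sum_j\omega(\rho(J_j)).$$

**Assumption 2.2.** Some violation set is the union of a family with finite cost.

This assumption places no restriction on the size or regularity of $f$. When the Imbens–Angrist assumptions are not rejected, it holds with $V=\varnothing$. It also follows from the usual smoothness and margin conditions.

**Proposition 2.1.** *Let $EY^2<\infty$ and let $\mu_F$ be Lebesgue measure. Suppose no $f(\cdot,d)$ changes sign on $(-\infty,M_l]$ or on $[M_u,\infty)$. Then Assumption 2.2 holds if, for each $d$, one of the following holds on $[M_l,M_u]$ as $t\downarrow0$:*

1. *$f(\cdot,d)$ is Lipschitz and $\int|f|1(|f|\le t)\,dy=O(t^2)$;*
2. *$p,q$ are bounded, $f(\cdot,d)$ is $\beta$-Hölder, $\int1(|f|\le t)\,dy=O(t^\alpha)$, and $\alpha\beta>1/2$.*

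The assumptions of Liao's Theorem 2 imply case 1. In case 2, $\alpha\beta>1/2$ is the range in which the plug-in regret bound $n^{-\beta(1+\alpha)/(2\beta+1)}$ of Audibert and Tsybakov (2007) is $o(n^{-1/2})$.

**Example 1.** Assumption 2.2 holds whenever $f$ changes sign finitely often. This covers all finitely supported outcomes and allows discontinuous densities. It also allows a crossing like $\operatorname{sign}(y)e^{-1/y^2}$, which violates every polynomial margin condition. The assumption holds as well if $Y$ has Gaussian tails and $f$ changes sign at every integer, so that no tail sign exists.

## 3 Estimation and Inference

Take $n$ independent observations from $F$. Let $\hat\pi$ be the sample mean of $Z$ and let $\hat U_i=(2D_i-1)(Z_i-\hat\pi)$. For a candidate violation set $B$, define
$$L_n(h,B)=\frac1n\sum_ih(X_i)\hat U_i1(X_i\notin B),\qquad \hat\kappa_d(B)=L_n(1_d,B),\qquad \hat\theta_d(B)=\frac{L_n(y1_d,B)}{\hat\kappa_d(B)},$$
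and $\hat\theta(B)=\hat\theta_1(B)-\hat\theta_0(B)$. Liao's estimator has this form, with $B$ obtained from kernel estimates. For the variance, let $\hat H_i=(Y_i-\hat\theta_{D_i}(B))1(X_i\notin B)/\hat\kappa_{D_i}(B)$, with sample mean $\bar H$, and put
$$\hat\sigma^2(B)=\frac1n\sum_i(\hat H_i-\bar H)^2(Z_i-\hat\pi)^2.$$
Ratios with a zero denominator may be defined arbitrarily.

I choose $B$ by penalized minimization. Let
$$M_n=\frac1n\sum_iw(X_i)^2,\qquad a_i=\frac{w(X_i)}{\sqrt{nM_n}},\qquad \rho_n(B)=\sum_ia_i^21(X_i\in B).$$
Let $\hat{\mathcal I}$ minimize, over all families $\mathcal I$,
$$\sum_{I\in\mathcal I}\Big[\sum_ia_i\hat U_i1(X_i\in I)+\omega(\rho_n(I))\Big].\tag{3.1}$$
Only the observations in each segment matter, so I take nonempty closed segments with observations as endpoints. Among several minimizers, use a fixed rule that ignores the order of the observations. After sorting the data, dynamic programming over the right endpoint finds $\hat{\mathcal I}$ in $O(n^2)$ steps. Define
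$$\hat V=\cup\hat{\mathcal I},\qquad\hat\theta=\hat\theta(\hat V),\qquad\hat\sigma=\hat\sigma(\hat V).$$

The first result does not need Assumption 2.2. Put
$$\varepsilon_n(F)=n^{-1/2}+\inf_{V,\mathcal J}\big\{\rho(V\triangle\cup\mathcal J)+n^{-1/2}\|\mathcal J\|\big\},$$
where $V$ ranges over violation sets and $\mathcal J$ over families.

**Proposition 3.1.** *If $EY^2\le K$ and $\kappa_0,\kappa_1\ge1/K$, then for all $n$ and $x>0$,*
$$\Pr\big(|\hat\theta-\theta|>x\,\varepsilon_n(F)\big)\le C\big(x^{-1}+\varepsilon_n(F)\big),$$
*where $C$ depends only on $K$. Moreover $\varepsilon_n(F)\to0$, so $\hat\theta$ is consistent under Assumption 2.1 alone.*

With ties, the violation set is not unique and $\hat V$ need not converge. To keep a normal limit in this case, I also use a sequential version of the estimator.

Attach independent fair coins $\xi_i\in\{0,1\}$ to the observations. The first $s$ observations determine a set $\tilde V_s$ as follows. Given a point $x$, append an observation with $X=x$ and $\xi=0$. Minimize (3.1) on these $s+1$ observations, using
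$$\hat\pi=\frac2{s+1}\sum_i\xi_iZ_i,\qquad \hat U_i=\xi_i(2D_i-1)(Z_i-\hat\pi).$$
Put $x$ in $\tilde V_s$ if it lies in a selected segment.

Now let $s_k=\lfloor n/2^k\rfloor$ and $n_k=s_{k-1}-s_k$. For $1\le k\le\frac12\log_2n$, compute $\hat\theta(\tilde V_{s_k})$ and $\hat\sigma(\tilde V_{s_k})$ from the observations $s_k<i\le s_{k-1}$, without coins. Call these $\hat\theta^{(k)}$ and $\hat\sigma^{(k)}$, and define
$$\frac1{\tilde\sigma}=\sum_k\frac{n_k}{n\hat\sigma^{(k)}},\qquad \tilde\theta=\tilde\sigma\sum_k\frac{n_k\hat\theta^{(k)}}{n\hat\sigma^{(k)}}.\tag{3.2}$$

#### Limit Distribution of the Estimators

**Assumption 3.1.** $\Pr(g(X)>0,\ Y\ne\theta_D)>0$.

This only rules out a zero variance. It follows from Assumption 2.1 when $Y$ is continuously distributed. Define
$$H_B(X)=\frac{Y-\theta_D}{\kappa_D}1(X\notin B),\qquad \varphi_B=(H_B(X)-EH_B)(Z-\pi).$$

**Theorem 1.** *Let Assumptions 2.1, 2.2 and 3.1 hold.*

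1. *Both $\hat\theta$ and $\tilde\theta$ are $\sqrt n$-consistent, $\tilde\sigma=O_p(1)$, and*
$$\sqrt n(\tilde\theta-\theta)/\tilde\sigma\to_dN(0,1).$$
2. *Suppose there are no ties, and put $\varphi=\varphi_V$ and $\sigma^2=E\varphi^2$. Then $\sqrt n(\hat\theta-\theta)$ and $\sqrt n(\tilde\theta-\theta)$ both equal $n^{-1/2}\sum_i\varphi_i+o_p(1)$ and converge to $N(0,\sigma^2)$. Also $\hat\sigma,\tilde\sigma\to_p\sigma$, and $\varphi$ is the efficient influence function of $\theta$ in the nonparametric model.*
3. *If $g>0$ almost surely, then $\hat\theta$ equals the Wald estimator with probability tending to one.*

**Corollary 3.1.** *Under the same assumptions, the interval $\tilde\theta\pm\Phi^{-1}(1-\alpha/2)\tilde\sigma/\sqrt n$, with $\Phi$ the standard normal distribution function, has limiting coverage $1-\alpha$ and length $O_p(n^{-1/2})$. With no ties, the same holds for the interval based on $(\hat\theta,\hat\sigma)$.*

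Part 3 is a sample counterpart of Liao's requirement that an extension leave the conclusion unchanged when the original assumption is not rejected. As in Liao's theorem, coverage is pointwise in $F$. I do not study finite-sample performance.

The penalty in (3.1) exceeds the noise on all short segments simultaneously. It is also of the same order as the sampling error, so a direct comparison gives only an $O_p(n^{-1/2})$ bias. The main step, Lemma B.3, improves this to $o_p(n^{-1/2})$. It shows that the selected segments converge along subsequences to an exact violation set whose penalty is no larger.

## 4 Sharpness of the Summability Condition

Fix $K\ge32$ and a nonincreasing sequence $m=(m_j)$ in $[0,1]$.

**Definition 4.1.** The model $\mathcal F(m)$ consists of all $F$ with $EY^2\le K$ and $\kappa_0,\kappa_1\ge1/K$ for which some violation set is the union of a family $(I_j)$ with $\rho(I_j)\le m_j$. Its submodel $\mathcal F^\infty(m)$ imposes three further restrictions:

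- The densities $p,q$ are positive and infinitely differentiable on $\mathbb R$, with bounded derivatives and Gaussian tails.
- There are no ties.
- $f(y,d)>0$ for $|y|\ge1$.

**Theorem 2.** *The following are equivalent:*

1. *$\sum_j\omega(m_j)<\infty$.*
2. *$\hat\theta$ is $\sqrt n$-consistent uniformly over $\mathcal F(m)$.*
3. *Some estimator is $\sqrt n$-consistent at each $F\in\mathcal F^\infty(m)$.*

*If the series diverges, then for every estimator $\check\theta_n$ there is a fixed $F\in\mathcal F^\infty(m)$ with*
$$\limsup_{n\to\infty}\Pr\nolimits_F\big(\sqrt n|\check\theta_n-\theta(F)|>x\big)\ge1/8\quad\text{for all }x.\tag{4.1}$$

Applying (4.1) to midpoints shows that, when the series diverges, no pointwise valid 90% or 95% confidence interval has length $O_p(n^{-1/2})$ throughout the model. The distributions in $\mathcal F^\infty(m)$ satisfy all of Liao's assumptions except possibly the margin condition. That condition therefore cannot simply be deleted.

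For rates, put
$$\varepsilon_n(m)=n^{-1/2}+\sum_j\min\{m_j,\ n^{-1/2}\omega(m_j)\}.$$

**Theorem 3.** *Suppose $m_j\le j^{-1-\eta}$ for some $\eta>0$ and all large $j$. Then $\hat\theta-\theta=O_p(\varepsilon_n(m))$ uniformly over $\mathcal F(m)$. Moreover, there is $c>0$ such that for all $n$,*
$$\inf_{\check\theta_n}\sup_{F\in\mathcal F(m)}\Pr\nolimits_F\big(|\check\theta_n-\theta(F)|\ge c\,\varepsilon_n(m)\big)\ge1/8.$$

**Example 2.** For $m_j=j^{-a}$, the minimax rates are:

| $1<a<2$ | $a=2$ | $a>2$ |
|---|---|---|
| $(\log n/n)^{1-1/a}$ | $(\log n)^{3/2}/\sqrt n$ | $1/\sqrt n$ |

For $m_j\asymp j^{-2}(\log j)^{-a}$, $\sqrt n$-consistent estimation is possible exactly when $a>3$.

## Appendix A: Proofs in Section 2

### A.1 Proof of Proposition 2.1

The tails contribute at most four segments. Fix $d$ and consider the components of $\{y\in(M_l,M_u):f(y,d)<0\}$.

In case 1, let $\Lambda$ be a Lipschitz constant and take any $N\ge2$ components. Each has a zero of $f$ as an endpoint. For small $t$, each therefore contains a set of length at least $t/(2\Lambda)$ on which $t/2\le|f|\le t$. The integral is then at least $Nt^2/(4\Lambda)$, so $N$ is bounded.

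In case 2, let $k=\lceil\beta\rceil$. Call a closed dyadic subinterval of $[M_l,M_u]$ *heavy* if it contains at least $k$ zeros of $f$. An interval that is not heavy contains at most $k$ components, so we may assume $[M_l,M_u]$ is heavy. On a heavy interval of length $\ell$, Rolle's theorem gives a zero of each of $f,\dots,f^{(k-1)}$, and hence $|f|\le C\ell^\beta$. The margin condition thus allows at most $C\ell^{\alpha\beta-1}$ heavy intervals of length $\ell$.

Assign each component to the smallest heavy interval containing it. The component either contains that interval's midpoint or lies in a half that is not heavy. So each heavy interval receives at most $2k+1$ components. Since $\rho$ has a bounded density on $[M_l,M_u]\times\{d\}$, the total cost is at most $C\sum_{i\ge0}2^{-i(\alpha\beta-1)}\omega(2^{-i})<\infty$. ∎

## Appendix B: Proofs in Section 3

### B.1 Lemmas

**Lemma B.1.** *Let $e_1,\dots,e_n$ be independent and centered, each taking values in an interval of length one. Let $a_i>0$ and $\sum_ia_i^2=1$. For a block $I$ of consecutive indices, put $W(I)=\sum_{i\in I}a_ie_i$ and $v(I)=\sum_{i\in I}a_i^2$. There are universal $C,\eta>0$ such that:*

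1. *For $0<\delta\le1$, with probability at least $1-C\delta^\eta$, every block with $v(I)\le\delta$ satisfies $|W(I)|\le\frac34\omega(v(I))$.*
2. *The maximum $\Xi$ of $\sum_I[|W(I)|-\frac34\omega(v(I))]$ over collections of disjoint blocks, including the empty collection, satisfies $E\Xi^2\le C$.*

*Proof.* I use the maximal form of Hoeffding's (1963) inequality. If a block has $v\le s$, its partial sums all have absolute value at most $x\sqrt s$, except with probability at most $2e^{-2x^2}$.

Since $1/\sqrt2<3/4$, we can fix $\eta\in(0,1)$ with $(1+\eta)(\sqrt{1+\eta}+2\sqrt\eta)/\sqrt2\le3/4$. Fix $t\in(0,1]$ and set $x^2=(1+\eta)\log(e/t)/2$. Let $v_i=\sum_{j\le i}a_j^2$. Group the indices $0,\dots,n$ by the value of $\lfloor v_i/(\eta t)\rfloor$, and call the first index of each group its leader. There are at most $C/t$ groups, and at most $C/t$ pairs of leaders whose $v_i$ differ by at most $(1+\eta)t$.

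Apply the inequality between each such pair, and within each group to the indices after the leader. The total failure probability is at most $Ct^{-1}t^{1+\eta}$. Outside the failure event, take a block $I=(i,j]$ with $v(I)\le t$ and replace $i$ and $j$ by their leaders. This gives
$$|W(I)|\le x\sqrt t\,(\sqrt{1+\eta}+2\sqrt\eta).$$
If also $v(I)>t/(1+\eta)$, then $\omega(t)\le\sqrt{1+\eta}\,\omega(v(I))$, so the right side is at most $\frac34\omega(v(I))$. Summing the failure probabilities over $t=\delta(1+\eta)^{-k}$, $k\ge0$, proves part 1.

For part 2, fix $\delta$ with $C\delta^\eta\le1/4$. With probability at least $3/4$, all blocks satisfy $|W(I)|\le4$. At most $1/\delta$ disjoint blocks have $v>\delta$, so $\Pr(\Xi\le4/\delta)\ge1/2$. Changing $e_i$ changes $\Xi$ by at most $a_i$, so the Efron–Stein inequality gives $\operatorname{Var}\Xi\le1$. Chebyshev's inequality then gives $0\le E\Xi\le4/\delta+2$. ∎

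I treat the two versions of (3.1) together. Let the $\xi_i$ be independent Bernoulli($b$) variables, with $b\in\{1,1/2\}$. Put $\hat\pi=(bn)^{-1}\sum_i\xi_iZ_i$ and $\hat U_i=\xi_i(2D_i-1)(Z_i-\hat\pi)$. Define $U_i$ in the same way with $\pi$ in place of $\hat\pi$. The variable $\Delta=\sqrt n|\hat\pi-\pi|$ satisfies $E\Delta^4\le C$.

For a function $h$ with $|h|\le w$, let $a_i^h=h(X_i)/\sqrt{nM_n}$. With sums taken over $\{i:X_i\in B\}$, define
$$S^h(B)=\sum a_i^h\hat U_i,\qquad G^h(B)=b\sum a_i^hg(X_i),\qquad W^h(B)=\sum a_i^h(U_i-bg(X_i)),$$
and $N^h=S^h-G^h$. By Cauchy–Schwarz,
$$|N^h(B)-W^h(B)|\le\Delta\sqrt{\rho_n(B)}.\tag{B.1}$$

Condition on the $X_i$ and sort them by $D$ and then by $Y$. Segments become blocks, and Lemma B.1 applies to $W^h$ with $v=\rho_n$. Write $\Xi^h$ for the corresponding maximum, and $\|\mathcal J\|_n=\sum_j\omega(\rho_n(J_j))$. Every family then satisfies
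$$|N^h(\cup\mathcal J)|\le\tfrac34\|\mathcal J\|_n+\Xi^h+\Delta.\tag{B.2}$$

For a violation set $V$, define the population and sample regrets
$$R(B)=E[w|g|1(X\in B\triangle V)],\qquad r(B)=b\sum_ia_i|g(X_i)|1(X_i\in B\triangle V).$$
Almost surely $r(B)=G^w(B)-G^w(V)$ and $|G^h(B)-G^h(V)|\le r(B)$ for all $B$. Put $c_n(I)=N^w(I)+\omega(\rho_n(I))$. Since $\hat{\mathcal I}$ minimizes (3.1), every family $\mathcal J$ satisfies
$$r(\hat V)+\sum_{I\in\hat{\mathcal I}}c_n(I)\le r(\cup\mathcal J)+\sum_{J\in\mathcal J}c_n(J).\tag{B.3}$$
Together with (B.2), this gives
$$r(\hat V)+\tfrac14\|\hat{\mathcal I}\|_n\le r(\cup\mathcal J)+\tfrac74\|\mathcal J\|_n+2\Xi^w+2\Delta.\tag{B.4}$$

**Lemma B.2.** *Let $\mathcal J$ be a fixed family of finite cost. Then $E[\sqrt{M_n}\|\mathcal J\|_n]\le\sqrt M\|\mathcal J\|$, and $\sqrt{M_n}\|\mathcal J\|_n$ converges in $L^1$. Also $\sum_j|\omega(\rho_n(J_j))-\omega(\rho(J_j))|\to_p0$.*

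*Proof.* The function $(u,v)\mapsto\sqrt{u\log(ev/u)}$ is concave on $0\le u\le v$. By Jensen's inequality, $E[\sqrt{M_n}\omega(\rho_n(J_j))]\le\sqrt M\omega(\rho(J_j))$. For each $j$, the variable inside the expectation converges almost surely to the right side and is bounded in $L^2$, so it converges in $L^1$. Dominated convergence over $j$ gives
$$\sum_jE\big|\sqrt{M_n}\omega(\rho_n(J_j))-\sqrt M\omega(\rho(J_j))\big|\to0.$$
All claims follow, since $M_n\to M\ge1$ almost surely. ∎

**Lemma B.3.** *Under Assumptions 2.1 and 2.2, $E[\sqrt{M_n}\,r(\hat V)]\to0$. If there are no ties, then also $\rho_n(\hat V\triangle V)\to_p0$ and $S^h(\hat V)-S^h(V)\to_p0$ for each $h$ with $|h|\le w$.*

*Proof.* Let $T_n=r(\hat V)$ if there are ties, and $T_n=r(\hat V)+|N^h(\hat V)-N^h(V)|$ otherwise. Steps 1–4 show that $T_n\to_p0$. Finite families are padded with empty segments.

**Step 1. A countable class of competitors.** Equip sequences of segments of finite cost with the pseudometric $\sum_j\omega(\rho(J_j\triangle J_j'))$. This space is separable, because finite sequences from a countable $\rho$-dense set of segments are dense in it. Let $\mathcal V$ be the subset of families whose union is a violation set. It is nonempty by Assumption 2.2, and it has a countable dense subset $\mathcal D\subset\mathcal V$.

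**Step 2. Reduction to one sample path.** Suppose $\Pr(T_n>\gamma)>\gamma$ along a subsequence, for some $\gamma>0$. There are $A,\delta>0$ such that, for each $n$, the following hold with probability at least $1-\gamma/2$:
$$r(\hat V)+\|\hat{\mathcal I}\|_n\le A,\tag{B.5}$$
$$|N^w(I)|,\ |N^h(I)|\le\tfrac78\omega(\rho_n(I))\quad\text{for all segments with }\rho_n(I)\le\delta.\tag{B.6}$$
Indeed, (B.5) follows from (B.4) with $\mathcal J\in\mathcal V$ and Lemmas B.1 and B.2. For (B.6), use Lemma B.1 and (B.1), taking $\delta$ so small that $\Delta\le\frac18\sqrt{\log(e/\delta)}$ with high probability.

By the Glivenko–Cantelli theorem, Lemma B.2 and a diagonal argument, the following hold almost surely along a further subsequence:

- (a) The sample means of $w^21_I$ and $wg1_I$ converge to their expectations uniformly over segments $I$. The sample mean of $wg1_V$ also converges to its expectation.
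- (b) Each $\mathcal J'\in\mathcal D$ satisfies $r(\cup\mathcal J')=0$ and $\sum_j|\omega(\rho_n(J_j'))-\omega(\rho(J_j'))|\to0$. If there are no ties, no observation lies in $V\triangle\cup\mathcal J'$.

By Fatou's lemma, some sample path satisfies (a) and (b) and, for infinitely many $n$, satisfies (B.5), (B.6) and $T_n>\gamma$. Fix this path and these $n$.

**Step 3. The limit family.** List the selected segments as $\hat I_1,\hat I_2,\dots$ in decreasing order of $\rho_n$. By (B.5), $\rho_n(\hat I_j)\le A^2/j^2$. Helly's selection theorem gives a subsequence along which the indicator of each $\hat I_j$ converges pointwise to the indicator of a segment $J_j$. These limits are disjoint. By dominated convergence and (a), $\rho_n(\hat I_j\triangle J_j)\to0$. Fatou's lemma then shows that $\mathcal J=(J_j)$ has cost at most $A$.

The sample mean of $wg(1_{\hat V}-1_V)$ equals $\sqrt{M_n}\,r(\hat V)/(b\sqrt n)$, which tends to zero. It also tends to $E[wg(1_{\cup\mathcal J}-1_V)]=R(\cup\mathcal J)$. To see this, apply (a) to each segment, and note that $\hat I_j$ contributes at most $M_nA^2/j^2$ in absolute value. Hence $R(\cup\mathcal J)=0$, so $\mathcal J\in\mathcal V$.

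**Step 4. Comparison.** Fix $0<\epsilon<\omega(\delta)$ and choose $\mathcal J'\in\mathcal D$ at distance less than $\epsilon$ from $\mathcal J$. Choose $k$ with $A^2/k^2\le\delta$ and $\sum_{j>k}\omega(\rho(J'_j))<\epsilon$. By (a) and (b), for large $n$,
$$\sum_{j\le k}\omega(\rho_n(\hat I_j\triangle J_j'))<\epsilon,\qquad\sum_{j>k}\omega(\rho_n(J_j'))<\epsilon.$$

For two segments, $1_I-1_J$ is a signed sum of the indicators of at most two disjoint segments. So when $\rho_n(I\triangle J)\le\delta$, (B.6) gives
$$|N^h(I)-N^h(J)|\le2\omega(\rho_n(I\triangle J)),\qquad|c_n(I)-c_n(J)|\le3\omega(\rho_n(I\triangle J)).$$
When $\rho_n(I)\le\delta$, it also gives $\frac18\omega(\rho_n(I))\le c_n(I)\le2\omega(\rho_n(I))$. Applying (B.3) to $\mathcal J'$ now yields
$$r(\hat V)+\tfrac18\sum_{j>k}\omega(\rho_n(\hat I_j))\le\sum_{j\le k}[c_n(J_j')-c_n(\hat I_j)]+\sum_{j>k}c_n(J_j')\le5\epsilon.$$
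If there are no ties, then $N^h(V)=\sum_jN^h(J_j')$ by (b), and so $|N^h(\hat V)-N^h(V)|\le2\epsilon+40\epsilon+\epsilon$. In either case $T_n\le48\epsilon$ for large $n$. For small $\epsilon$ this contradicts $T_n>\gamma$.

**Step 5. Conclusion.** Multiply (B.4), with $\mathcal J\in\mathcal V$, by $\sqrt{M_n}$. On the right, $\sqrt{M_n}\|\mathcal J\|_n$ converges in $L^1$, $\sqrt{M_n}\Xi^w$ is bounded in $L^2$, and $\sqrt{M_n}\Delta$ is bounded in $L^{4/3}$. Thus $\sqrt{M_n}\,r(\hat V)$ is uniformly integrable, and its mean tends to zero.

With no ties, $|S^h(\hat V)-S^h(V)|\le T_n$. Finally, for $t>0$,
$$\rho_n(\hat V\triangle V)\le\rho_n(\{|g|\le tw\})+r(\hat V)/(bt\sqrt n).$$
Let $n\to\infty$ and then $t\to0$. ∎

For the next lemma, take $b=1$. Let $\mathcal H=\{1_0,1_1,y1_0,y1_1\}$ and $L(h)=E[hg^+]$. For a fixed set $B$ and $|h|\le w$, the mean of $hU1(X\notin B)$ is within $R(B)$ of $L(h)$. By Cauchy–Schwarz,
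$$E|L_n(h,B)-L(h)|\le R(B)+2\sqrt{M/n}.\tag{B.7}$$
We also have
$$\hat\theta_d(B)-\theta_d=\frac{L_n((y-\theta_d)1_d,B)}{\hat\kappa_d(B)},\qquad L((y-\theta_d)1_d)=0.\tag{B.8}$$

**Lemma B.4.** *Let Assumptions 2.1 and 3.1 hold.*

1. *There are $c,C>0$, depending only on $F$, with the following property. For each $n$ and fixed $B$, put $\zeta=n^{-1/2}+R(B)$. There is an event $\mathcal E$ of probability at least $1-C\zeta$ such that $\hat\sigma(B)\ge c$ on $\mathcal E$ and $E[|\hat\theta(B)-\theta|1_{\mathcal E}]\le C\zeta$.*
2. *If nonrandom sets satisfy $\sqrt nR(B_n)\to0$, then $\hat\sigma(B_n)=O_p(1)$ and $\sqrt n(\hat\theta(B_n)-\theta)/\hat\sigma(B_n)\to_dN(0,1)$. With no ties, also $\hat\sigma(B_n)\to_p\sigma$ and $\sqrt n(\hat\theta(B_n)-\theta)=n^{-1/2}\sum_i\varphi_i+o_p(1)$.*

*Proof.* We have $E[H_\varnothing g^+]=0$. By Assumption 3.1, $H_\varnothing$ is therefore not almost surely constant on $\{g>0\}$. Choose $T$ such that it is not almost surely constant on $Q=\{g>1/T,\ w\le T\}$. Now $H_B=H_\varnothing$ on $Q\setminus B$, and $\Pr(X\in Q\cap B)\le TR(B)$. So there is $c>0$ such that, whenever $R(B)$ is small enough,
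$$E[\varphi_B^21(w\le T)]\ge\min(\pi,1-\pi)^2\inf_tE[(H_B-t)^21_Q]\ge4c^2.\tag{B.9}$$
For other $B$, part 1 holds with $\mathcal E=\varnothing$ and $C$ large.

Let $\mathcal E$ be the event that each of the following is within a small constant of its target:

- $L_n(h,B)$ for $h\in\mathcal H$, with target $L(h)$;
- the sample means of $Z$, of $h1(X\notin B)$ for $h\in\mathcal H$, and of $\varphi_B^21(w\le T)$, with their expectations as targets.

Markov's inequality and (B.7) give $\Pr(\mathcal E^c)\le C\zeta$. On $\mathcal E$, the terms $(\hat H_i-\bar H)(Z_i-\hat\pi)$ are uniformly close to $\varphi_{B,i}$ over observations with $w\le T$. Thus (B.9) gives $\hat\sigma(B)\ge c$. Also $\hat\kappa_d(B)\ge\kappa_d/2$ on $\mathcal E$, so (B.7) and (B.8) complete part 1.

For part 2, (B.7) and (B.8) give
$$\hat\theta(B_n)-\theta=\frac1n\sum_iH_{B_n}(X_i)(Z_i-\hat\pi)+O_p(n^{-1})=\frac1n\sum_i\varphi_{B_n,i}+O_p(n^{-1}).$$
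Here $|E\varphi_{B_n}|\le CR(B_n)=o(n^{-1/2})$ and $|\varphi_{B_n}|\le Cw$. The variance is bounded below by (B.9), so Lindeberg's central limit theorem applies. The same envelope gives a weak law for the sample mean of $\varphi_{B_n}^2$. Since $\max_i|(\hat H_i-\bar H)(Z_i-\hat\pi)-\varphi_{B_n,i}|/w(X_i)\to_p0$, it follows that $\hat\sigma^2(B_n)-E\varphi_{B_n}^2\to_p0$. With no ties, $R(B_n)\to0$ implies $\varphi_{B_n}\to\varphi$ in $L^2$, which gives the remaining claims. ∎

### B.2 Proof of Proposition 3.1

Take $b=1$ and $h\in\mathcal H$. By (B.1) and (B.2),
$$\begin{aligned}\sqrt n\,|L_n(h,\hat V)-L_n(h,V)|&=\sqrt{M_n}\,|S^h(\hat V)-S^h(V)|\\&\le\sqrt{M_n}\big[r(\hat V)+\tfrac34\|\hat{\mathcal I}\|_n+\Xi^h+|W^h(V)|+2\Delta\big].\end{aligned}\tag{B.10}$$
Bound the first two terms by (B.4) and take expectations. Given the $X_i$, the variables $\Xi^h$, $\Xi^w$ and $W^h(V)$ have bounded second moments. Also
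$$E[\sqrt{M_n}\,r(\cup\mathcal J)]=\sqrt nR(\cup\mathcal J)\le\sqrt nM\rho(V\triangle\cup\mathcal J).$$
With Lemma B.2 and (B.7), this gives $E|L_n(h,\hat V)-L(h)|\le CM\varepsilon_n(F)$.

Hence $\Pr(\hat\kappa_d(\hat V)<\kappa_d/2)\le C\varepsilon_n(F)$. Since $|\theta_d|\le K^{3/2}$, the stated bound follows from (B.8) and Markov's inequality. Finally, $\varepsilon_n(F)\to0$ because finite unions of segments approximate every Borel set in $\rho$-measure. ∎

### B.3 Proof of Theorem 1

**Step 1. The estimator $\hat\theta$.** Assumption 2.2 gives $\varepsilon_n(F)=O(n^{-1/2})$, so $\hat\theta$ is $\sqrt n$-consistent. With no ties, Lemma B.3 and the equality in (B.10) give $\hat\theta=\hat\theta(V)+o_p(n^{-1/2})$. Since $\rho_n(\hat V\triangle V)\to_p0$, also $\hat\sigma-\hat\sigma(V)\to_p0$. Now apply Lemma B.4 with $B_n=V$.

**Step 2. The regret of $\tilde V_s$.** Compute $\hat V$ with $b=1/2$ from $s+1$ actual observations. When $\xi_{s+1}=0$, the point $X_{s+1}$ lies in $\hat V$ exactly when it lies in $\tilde V_s$. By exchangeability and Lemma B.3,
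$$ER(\tilde V_s)\le2E\big[(w|g|)(X_{s+1})1(X_{s+1}\in\hat V\triangle V)\big]=\frac{4E[\sqrt{M_{s+1}}\,r(\hat V)]}{\sqrt{s+1}}=o(s^{-1/2}).\tag{B.11}$$

**Step 3. The estimator $\tilde\theta$.** Put $t_k=\sqrt{n_k}(\hat\theta^{(k)}-\theta)/\hat\sigma^{(k)}$. By (3.2),
$$\sqrt n(\tilde\theta-\theta)/\tilde\sigma=\sum_k\sqrt{n_k/n}\;t_k.$$
Apply Lemma B.4 to block $k$, conditionally on the first $s_k$ observations and coins. Note that $n_k\asymp s_k\asymp n2^{-k}$ and $\sum_kn_k^{-1/2}\to0$. By (B.11), the events in part 1 of the lemma hold for all blocks with probability tending to one. On their intersection $\mathcal E$, we have $\min_k\hat\sigma^{(k)}\ge c$. Moreover, for each $k_0$,
$$E\Big[1_{\mathcal E}\sum_{k>k_0}\sqrt{n_k/n}\,|t_k|\Big]\le C2^{-k_0/2}.$$

For fixed $k$, (B.11) gives $\sqrt{n_k}R(\tilde V_{s_k})\to_p0$. Apply part 2 of the lemma along almost surely convergent subsequences. It shows that the conditional law of $t_k$ converges in probability to $N(0,1)$. The variables $t_{k+1},t_{k+2},\dots$ are functions of the conditioning data. Hence $(t_1,\dots,t_{k_0})$ converges to a vector of independent standard normals. Since $n_k/n\to2^{-k}$ and $\sum_k2^{-k}=1$, letting $k_0\to\infty$ gives the limit in part 1. Also $\tilde\sigma\le2\hat\sigma^{(1)}=O_p(1)$.

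With no ties, each $\hat\sigma^{(k)}\to_p\sigma$, and each block has the linear expansion in Lemma B.4. The same truncation at $k_0$ gives $\tilde\sigma\to_p\sigma$ and the expansion of $\tilde\theta$.

**Step 4. Efficiency.** Let $dF_t=(1+t\chi)\,dF$, with $\chi$ bounded and centered. Then $\pi_t=\pi+tE[(Z-\pi)\chi]$. Under $F_t$, the quantity $L(h)$ becomes
$$E\Big[h(X)\big(E[(2D-1)(Z-\pi_t)(1+t\chi)\mid X]\big)^+\Big].$$
With no ties, dominated convergence shows that its derivative at $t=0$ is
$$E\big[h1(g>0)(2D-1)\{(Z-\pi)\chi-E[(Z-\pi)\chi]\}\big].$$
The quotient rule gives $\frac d{dt}\theta(F_t)|_{t=0}=E[\varphi\chi]$. Such scores are dense in the centered square-integrable functions, so $\varphi$ is the efficient influence function.

**Step 5. The Wald estimator.** If $g>0$ almost surely, take $V=\varnothing$. Lemma B.3 gives $\rho_n(\hat V)\to_p0$. Under (B.6), a segment with $0<\rho_n(I)\le\delta$ contributes at least $\frac18\omega(\rho_n(I))>0$ to (3.1), so it is not selected. The probability of (B.6) can be made arbitrarily close to one, so $\Pr(\hat V=\varnothing)\to1$. Finally, $\hat\theta(\varnothing)=\sum_iY_i(Z_i-\hat\pi)/\sum_iD_i(Z_i-\hat\pi)$. ∎

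## Appendix C: Proofs in Section 4

### C.1 Lemmas

**Lemma C.1.** *Let $L\ge2$ be an integer and $0<\tau\le16^{-L}$. There are probability measures $\nu_0$ on $(0,1]$ and $\nu_1$ on $\{-1\}\cup(0,1]$ that have equal moments of all orders below $L$ and satisfy $\nu_1(\{-1\})=\tau$.*

*Proof.* By Lagrange interpolation, $P(-1)=\sum_{l=1}^L\lambda_lP(l/L)$ for all polynomials $P$ of degree below $L$. Here $\sum_l\lambda_l=1$ and
$$\sum_l|\lambda_l|\le\sum_l\frac{(2L)^{L-1}}{(l-1)!\,(L-l)!}=\frac{(4L)^{L-1}}{(L-1)!}\le16^L.$$
With $\delta_x$ the point mass at $x$ and $s=1-\tau\sum_l\lambda_l^+\ge0$, take
$$\nu_0=\tau\sum_l\lambda_l^+\delta_{l/L}+s\delta_1,\qquad \nu_1=\tau\delta_{-1}+\tau\sum_l\lambda_l^-\delta_{l/L}+s\delta_1.\qquad∎$$

**The cells.** Suppose $m_j\le j^{-1-\eta}$ for large $j$. We may take $\eta\le1$. For levels $k\ge k_0$, put
$$\ell_k=m_{2^{k+1}},\qquad N_k=\lceil2^{k(1+\eta/2)}\rceil,\qquad\tau_k=2^{k-2}/N_k,\qquad L_k=\lfloor k\eta/8\rfloor.$$
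Choose $k_0\ge6$ so large that $L_k\ge2$, $N_k\ell_k\le2^{-k\eta/2}$ and $t_*=\sum_kN_k\ell_k\le1/8$. Since $\tau_k\le16^{-L_k}$, Lemma C.1 provides measures $\nu_{0k},\nu_{1k}$.

Up to a countable set, divide $[0,t_*]$ into open cells, with $N_k$ cells of length $\ell_k$ at level $k$. Levels with $\ell_k=0$ are omitted. Fix a $C^\infty$ function $\psi\le1$ that is positive on $(0,1)$ and zero elsewhere. Let $\psi_J$ be its copy rescaled horizontally to cell $J$.

**The distributions.** Fix a positive $C^\infty$ density $f_T$ with bounded derivatives, Gaussian tails and second moment at most 4, equal to $1/2$ on $[0,1]$. Fix a $C^\infty$ function $u_0:\mathbb R\to[0,1/4]$ with bounded derivatives. Require that it vanish exactly on $[0,t_*]$, equal $1/4$ on $[1/2,\infty)$, and satisfy $\int_{-\infty}^{1/2}(1+|t|)u_0f_T\,dt\le1/128$.

Consider $u=u_0+v$, where $v$ is supported on $[0,1/8]$ and $|v|\le1/8$. Define $F_u$ by drawing $T\sim f_T$ and an independent fair coin $D$, and setting
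$$Y=(2D-1)T,\qquad\Pr(Z=1\mid T,D)=\tfrac12+(2D-1)u(T).$$
Then $\pi=1/2$ and $g(X)=u(T)$. With $\alpha=Eu^+(T)$ and $\beta=E[Tu^+(T)]$, we have $\kappa_d=\alpha/2$ and $\theta(F_u)=2\beta/\alpha$.

The interval $[1/2,1]$ contributes $1/16$ to $\alpha$ and $1/32$ to $\beta-\alpha/4$. The negative contributions to the latter total at most $1/128+1/512$. Thus $(\alpha,\beta)$ lies in the convex set
$$\mathcal R=\{1/16\le\alpha\le1/2,\ \alpha/4\le\beta\le1\}.$$
In particular, $F_u$ meets the bounds on $EY^2$ and $\kappa_d$ in Definition 4.1. If two points of $\mathcal R$ satisfy $\alpha_1-\alpha_0=\gamma>0$ and $\beta_1-\beta_0\le\gamma/8$, then
$$\frac{2\beta_0}{\alpha_0}-\frac{2\beta_1}{\alpha_1}=\frac2{\alpha_1}\Big[\gamma\frac{\beta_0}{\alpha_0}-(\beta_1-\beta_0)\Big]\ge\frac\gamma2.\tag{C.1}$$

**Membership in the model.** Take $v=\sum_Jv_J\psi_J$. Call $u$ *admissible* if each level $k$ has at most $2^{k-1}$ negative coefficients. A negative cell at level $k$ produces two segments, each of $\rho$-measure at most $\ell_k$. Assigning these to the indices $2^k<j\le2^{k+1}$ shows that $F_u\in\mathcal F(m)$ for admissible $u$.

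Suppose the coefficients at level $k$ are independent and are each negative with probability $\tau_k$ or $0$. The number of negative coefficients then has mean and variance at most $2^{k-2}$. By Chebyshev's inequality,
$$\Pr(u\text{ is not admissible})\le\sum_{k\ge6}2^{2-k}=1/8.\tag{C.2}$$

**The priors.** Fix $n$ and a finite set $\mathcal K$ of levels. For a constant $c_0\le1/8$, put
$$a_k=c_0\min\{1,\sqrt{k/(n\ell_k)}\},\qquad\Gamma_n(\mathcal K)=\sum_{k\in\mathcal K}2^k\min\{\ell_k,\sqrt{k\ell_k/n}\}.$$
Under the prior $\Pi_i$, $i\in\{0,1\}$, the coefficients at levels $k\in\mathcal K$ are independent with $v_J/a_k\sim\nu_{ik}$. All other coefficients have fixed values in $[-1/8,1/8]$, common to both priors.

**Lemma C.2.** *There are $c_0,c_1,C_1>0$, not depending on $n$, $\mathcal K$ or the fixed coefficients, with the following property. If $\Gamma_n(\mathcal K)\ge C_1/\sqrt n$ and $u\sim(\Pi_0+\Pi_1)/2$, then every estimator satisfies*
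$$\Pr\big(|\check\theta_n-\theta(F_u)|\ge c_1\Gamma_n(\mathcal K)\big)\ge1/4.$$

*Proof.* **Step 1. The parameters are separated.** Let $(\alpha_i,\beta_i)\in\mathcal R$ be the mean of $(\alpha,\beta)$ under $\Pi_i$. The coefficients have equal means under the two priors, and $x^+=x+x^-$. So passing from $\Pi_0$ to $\Pi_1$ raises the mean of $v_J^+$ by $a_k\tau_k$. Therefore
$$\gamma:=\alpha_1-\alpha_0=\frac{c_0\int\psi}{8}\,\Gamma_n(\mathcal K),\qquad\beta_1-\beta_0\le\gamma/8.$$
By (C.1), the centers $2\beta_i/\alpha_i$ differ by at least $\gamma/2$.

Under each prior, the variances of $\alpha$ and $\beta$ are at most $\sum_kN_ka_k^2\ell_k^2\le n^{-1}\sum_kkN_k\ell_k\le C/n$. The map $2\beta/\alpha$ is Lipschitz on $\mathcal R$. For $C_1$ large, given $c_0$, the parameter $\theta(F_u)$ is thus within $\gamma/8$ of its center with probability at least $7/8$.

**Step 2. The data distributions are close.** Condition on all the $(T,D)$, whose law does not depend on $u$. The remaining data are the signs $S=(2D-1)(2Z-1)$. Each has likelihood $1+2u(T)S$ relative to a fair sign. Under either prior, signs in different cells are independent. Signs outside the cells of $\mathcal K$ have the same law under both priors.

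Take a cell at level $k\in\mathcal K$ with $n_J$ observations, and expand its likelihood in products of signs. These products are orthonormal under fair signs. After averaging over the priors, terms of degree below $L_k$ agree. So the squared total variation distance for this cell is at most $\sum_{j\ge L_k}\binom{n_J}{j}(4a_k^2)^j$. We have $E\binom{n_J}j\le(n\ell_k)^j/j!$ and $L_k\ge k\eta/16$. The expectation of the bound is therefore at most
$$\sum_{j\ge L_k}\frac{(4c_0^2k)^j}{j!}\le\sum_{j\ge L_k}\Big(\frac{64ec_0^2}{\eta}\Big)^j\le2\cdot2^{-8k},$$
if we choose $c_0$ with $64ec_0^2/\eta\le2^{-128/\eta}$. Total variation is subadditive over independent cells, and $N_k\le4^k$. So the two data distributions are within $\sum_{k\ge6}2\cdot4^{-k}<1/4$ in total variation.

**Step 3. Conclusion.** An estimate cannot lie at distance less than $\gamma/4$ from both centers. By Step 2, it misses the correct center by at least $\gamma/4$ with probability at least $3/8$. By Step 1, it then misses $\theta(F_u)$ by at least $\gamma/8$ with probability at least $1/4$. ∎

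We also need the bound
$$\omega(\ell_k)\le2\sqrt{k\ell_k}+\omega(8^{-k}),\qquad\text{where }\sum_k2^k\omega(8^{-k})<\infty.\tag{C.3}$$
It holds because $\log(e/\ell_k)\le4k$ when $\ell_k\ge8^{-k}$.

### C.2 Proof of Theorem 2

On $\mathcal F(m)$ we have $\varepsilon_n(F)\le n^{-1/2}(1+\sum_j\omega(m_j))$. So statement 1 implies statement 2 by Proposition 3.1. Clearly statement 2 implies statement 3. It remains to prove (4.1) when the series diverges.

By Cauchy condensation, divergence is equivalent to $\sum_k2^k\omega(m_{2^k})=\infty$. It is preserved when $m_j$ is replaced by $\min\{m_j,j^{-2}\}$. Indeed, either this changes only finitely many terms of the condensed series, or infinitely many new terms equal $2^k\omega(4^{-k})\ge1$. The replacement shrinks the model, so we may use the construction with $\eta=1$. All $\ell_k$ are positive, and (C.3) gives $\sum_k2^k\sqrt{k\ell_k}=\infty$.

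Partition the levels into consecutive finite sets $\mathcal K_1,\mathcal K_2,\dots$ with $\sum_{k\in\mathcal K_r}2^k\sqrt{k\ell_k}\ge r$. Choose $n_1<n_2<\cdots$ such that $\sqrt{k/(n_r\ell_k)}\le\ell_k^k$ for all $k\in\mathcal K_r$. Then $\Gamma_{n_r}(\mathcal K_r)\ge r/\sqrt{n_r}$. Define a single prior $\Pi$ by drawing the coefficients in $\mathcal K_r$ from the mixture $(\Pi_0+\Pi_1)/2$ for sample size $n_r$, independently across $r$.

The $j$-th derivative of the level-$k$ part of $v$ is $O(\ell_k^{k-j})$, which tends to zero as $k\to\infty$. Since the cells are disjoint, the series for $v$ converges uniformly together with each derivative. Also $u\ne0$ almost everywhere, because no coefficient is zero. At $y=(2d-1)t$, the densities $p(y,d)$ and $q(y,d)$ have the form $f_T(t)(\frac12\pm u(t))$. So every admissible $u$ drawn from $\Pi$ gives $F_u\in\mathcal F^\infty(m)$.

Apply Lemma C.2 conditionally on the coefficients outside $\mathcal K_r$, and use (C.2). For all $r\ge C_1$,
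$$\int_{u\text{ admissible}}\Pr\nolimits_{F_u}\big(\sqrt{n_r}\,|\check\theta_{n_r}-\theta(F_u)|\ge c_1r\big)\,d\Pi(u)\ge\tfrac14-\tfrac18.$$
By the reverse Fatou lemma, there is an admissible $u$ for which the integrand has limit superior at least $1/8$ as $r\to\infty$. This $F_u$ satisfies (4.1). ∎

### C.3 Proof of Theorem 3

For $F\in\mathcal F(m)$, let $\mathcal J$ consist of the $I_j$ with $\omega(m_j)/\sqrt n<m_j$. This choice shows that $\varepsilon_n(F)\le\varepsilon_n(m)$. Since $\sum_jm_j<\infty$, we have $\varepsilon_n(m)\to0$. Proposition 3.1 now gives the upper bound.

For the lower bound, note that $m_j\le\ell_k$ when $2^{k+1}\le j<2^{k+2}$. By (C.3), for each $n$ there is a finite $\mathcal K$ with
$$\varepsilon_n(m)\le C\big(n^{-1/2}+\Gamma_n(\mathcal K)\big),$$
where $C$ does not depend on $n$. If $\Gamma_n(\mathcal K)\ge C_1/\sqrt n$, apply Lemma C.2 with all other coefficients equal to zero. Together with (C.2), it gives the claim.

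Otherwise $\varepsilon_n(m)\le C/\sqrt n$. Compare $u_0$ with $u_0+(8\sqrt n)^{-1}1_{[0,1/8]}$. Both functions are nonnegative, so both distributions lie in $\mathcal F(m)$. By (C.1), their parameters differ by at least $1/(256\sqrt n)$. The Kullback–Leibler divergence of the second sample law from the first is at most $1/192$, so their total variation distance is below $1/4$. Every estimator therefore errs by at least $1/(512\sqrt n)$ with probability at least $3/8$ under one of them. ∎
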